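# Stable Non-Uniform List Identification in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrotra, Saberi, Velegkas, and Yi (2026) characterized the language collections that can be identified from a target-dependent number of distinct positive examples. A learner with this guarantee also stops changing its answer. For a learner that outputs a list of $k$ guesses, such stability is no longer automatic, and its characterization was left open. We extend their theorem to every $k$, under both natural meanings of stability. Lists that eventually converge are governed by one new tell-tale condition, which does not depend on $k$. Lists that are final once the sample bound is reached are governed by a forbidden tree of depth $k$, and for these we also determine all achievable sample bounds. For $k\ge2$ this second property is $\mathbf\Pi^0_{2k+1}$-complete, so no condition of fixed quantifier depth can replace the trees. Finally, we answer another open question by characterizing the collections that become uniformly identifiable under a trace coloring with finitely many colors.

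## 1 Introduction

When can a learner stop revising its guesses? In the model of Gold (1967), an adversary lists the strings of a target language $L$ from a known countable collection $\mathcal L$, and the learner's guesses must converge to $L$. Angluin (1980) determined when this is possible. Mehrotra et al. (2026) studied *non-uniform* identification, in which the learner must also be correct after any $d(L)$ distinct examples. Their main theorem says that this is possible exactly when distinct languages have finite intersections and each language has proper sublanguages in $\mathcal L$ of bounded size.

These conditions exclude even the pair $\{\mathbb N,2\mathbb N\}$. Allowing a list of $k$ guesses (Charikar et al., 2025) handles this pair, and Mehrotra et al. also characterized non-uniform identification with lists that may change forever. Such lists give up a basic feature of identification, since the learner may never arrive at an answer.

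**Which kind of stability?** A single guess that is correct from $d(L)$ examples onward converges, and it converges *by that time*. For lists, these are two different requirements. Following Mehrotra et al., we call a list *stable* if it eventually stops changing. We call it *strongly stable* if, in addition, it never changes after $d(L)$ distinct examples. For $k=1$, both notions reduce to non-uniform identification.

The conference version of Mehrotra et al. (2026, Sections 3.2 and 3.4) leaves two questions open.

- **Q1:** Which collections can be non-uniformly identified with stable lists of size $k$?
- **Q2:** Which collections admit a common bound for all targets when the prefixes of each example carry colors from a finite palette?

### 1.1 Our Contributions

We answer **Q1** for both kinds of stability. Call $B$ a *neighbor* of $A$ if $B\subseteq A$ or $A\cap B$ is infinite.

**Informal Theorem 1** (Stability; see Theorem 3.1). *A non-uniformly $k$-list identifiable collection admits stable lists of size $k$ if and only if every language $L$ has a finite subset $T$ such that each neighbor of $L$ containing $T$ contains all of $L$.*

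Thus stability either costs no extra guesses or is impossible at every list size. Strong stability has a different obstacle. One language can hold the list fixed until a second language reaches its threshold, and the second can then hold it fixed after the first has been refuted. We call such a sequence a *relay*.

**Informal Theorem 2** (Strong stability; see Theorems 3.3 and 3.4). *Given thresholds are achievable with strongly stable $k$-lists if and only if relays do not force $k+1$ languages onto one list. Achievable thresholds exist if and only if the collection has no relay tree of depth $k$.*

At $k=1$, each characterization gives the main theorem of Mehrotra et al. The relay condition grows more complex with $k$, and this is unavoidable.

**Informal Theorem 3** (Quantifier depth; see Theorem 3.7). *For $k\ge2$, expressing non-uniform identifiability with strongly stable $k$-lists takes exactly $2k+1$ alternating blocks of quantifiers.*

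By comparison, the earlier characterizations for single guesses and unstable lists use four blocks, whatever the value of $k$. Our last result answers **Q2**.

**Informal Theorem 4** (Colors; see Theorem 3.8). *Some trace coloring with finitely many colors makes $\mathcal L$ uniformly identifiable if and only if, for some $D$, the number of languages containing any $D$ given strings is at most exponential in the length of the longest one.*

| | $k=1$ | $k\ge2$ |
|---|---|---|
| No stability requirement | Mehrotra et al. | Mehrotra et al. |
| Stable | Mehrotra et al. | Thm. 3.1 |
| Strongly stable | Mehrotra et al. | Thms. 3.4, 3.7 |
| Strongly stable, prescribed thresholds | Thm. 3.3 | Thm. 3.3 |

**Technical Overview.** We first fix the thresholds and identify the languages that a list must already contain at a given sample. If there are more than $k$, the $k+1$ with the smallest thresholds witness the failure on their own. The harder step is to choose the thresholds, because one language can belong to infinitely many potential witnesses. We introduce a game in which an adversary names $k+1$ languages one at a time and the learner replies with thresholds. A winning strategy for the learner may give the same language different thresholds in different plays. We combine these into one threshold function by showing that every failure has a witness whose relays follow a fixed ordering. Each language then has only finitely many histories to account for. For the lower bound, we encode a formula into a collection in which a relay must pass through every level of the formula in turn.

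### 1.2 Further Related Work

**Non-uniform learning.** Choosing thresholds above the finite intersections of earlier languages is a technique from non-uniform generation (Li et al., 2025; Charikar & Pabbaraju, 2025a), also used by Mehrotra et al. Charikar & Pabbaraju (2025b) study trade-offs between the thresholds of different targets in generation. Our use of trees to record adversary strategies follows Littlestone (1988).

**Language identification and generation.** Charikar et al. (2025) characterize list identification without sample bounds by a recursive tell-tale condition. Mansouri et al. (2026) characterize stable generation by finite witnesses. Trace colorings are due to Charikar et al. (2026). Beros (2013) determines the arithmetical complexity of several classical criteria for computable learners. Our proofs borrow the locking sequences of Blum & Blum (1975) and a variant of the Kreisel–Shoenfield–Wang normal form (see Rogers, 1967, Chapter 14). Our coloring is a random greedy construction of Gilbert–Varshamov type.

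## 2 Preliminaries

Fix a finite nonempty alphabet $\Sigma$, and write $\mathcal X=\Sigma^*$ and $\mathbb N=\{1,2,\dots\}$. A *language* is a nonempty subset of $\mathcal X$, possibly finite. A *collection* $\mathcal L$ is a nonempty countable set of languages. A *sample* is a nonempty finite set of strings. An *enumeration* of $L$ is a sequence $x_1,x_2,\dots$ with range $L$, and $S_t=\{x_1,\dots,x_t\}$. A *$k$-list identifier* is any function from finite sequences of strings to subsets of $\mathcal L$ of size at most $k$. It need not be computable.

**Definition 1.** Let $d:\mathcal L\to\mathbb N$. Consider the following requirements, each imposed on every enumeration of every $L\in\mathcal L$.

- (a) The list contains $L$ in all but finitely many rounds, and in every round with $|S_t|\ge d(L)$.
- (b) The list is eventually constant.
- (c) The list is the same in all rounds with $|S_t|\ge d(L)$.

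An identifier *meets $d$* if (a) holds. It does so *with stability* if (a) and (b) hold, and *with strong stability* if all three hold. The collection is *non-uniformly $k$-list identifiable* (with stability, or with strong stability) if some $k$-list identifier meets some $d$ in that sense. *Uniform* identification requires $d$ to be constant.

**Theorem 2.1** (Mehrotra et al., 2026, Theorems 3.1 and 3.5). *A collection $\mathcal L$ is non-uniformly $k$-list identifiable if and only if:*

1. *any $k+1$ distinct languages in $\mathcal L$ have finite intersection; and*
2. *for any $k$ distinct languages in $\mathcal L$, there is a finite bound on the sizes of the other members of $\mathcal L$ contained in their intersection.*

**Definition 2.** For $A,B\in\mathcal L$, we call $B$ a *neighbor* of $A$ if $B\subseteq A$ or $|A\cap B|=\infty$. Given $d$, put $\bar d(L)=\min\{d(L),|L|\}$. A language $L\in\mathcal L$ is *active* at a sample $S$ if $S\subseteq L$ and $|S|\ge\bar d(L)$. We write $\mathrm{Act}(S)$ for the set of languages active at $S$.

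## 3 Our Results

### 3.1 Characterization of Stable $k$-list Identification

Our first result is proved in Appendix A.2.

**Theorem 3.1.** *A collection $\mathcal L$ is non-uniformly $k$-list identifiable with stability if and only if it satisfies Conditions (1) and (2) of Theorem 2.1 and:*

3. *every $L\in\mathcal L$ has a finite subset $T$ such that every neighbor of $L$ that contains $T$ also contains $L$.*

Angluin's condition is the special case of (3) that considers only neighbors contained in $L$. Adding only her condition to Theorem 2.1 would not suffice.

**Example 3.2.** Let $E_1,E_2,\dots$ be disjoint infinite subsets of $\mathbb N$. Take $\mathbb N$ and the languages $\{-n\}\cup\{1,\dots,n\}\cup E_n$, with integers encoded as strings. No language contains another, and any three have finite intersection. So Angluin's condition holds, as do (1) and (2) for $k=2$. However, (3) fails at $\mathbb N$, so stability is impossible for every $k$.

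### 3.2 Characterization of Strongly Stable $k$-list Identification

We begin with prescribed thresholds. Proofs for this section appear in Appendix A.3.

**Definition 3.** Fix $d$. A *relay* from $C_0$ to $C_r$ is a sequence $C_0,\dots,C_r$ of distinct languages in $\mathcal L$, with $r\ge1$, such that
$$|C_{s-1}\cap C_s\cap\dots\cap C_r|\ge\bar d(C_s)\qquad(1\le s\le r).$$
A finite set $J\subseteq\mathcal L$ is an *obstruction with root $A\in J$* if $|\bigcap J|\ge\bar d(A)$ and, for every $B\in J\setminus\{A\}$, there is a relay from $A$ to $B$ with all terms in $J$.

**Theorem 3.3** (Achievable thresholds). *Some $k$-list identifier meets $d$ with strong stability if and only if there is no obstruction of size $k+1$.*

For instance, a single guess can meet $d$ exactly when $|A\cap B|<\max\{\bar d(A),\bar d(B)\}$ for all distinct $A,B\in\mathcal L$. The next definition removes the reference to $d$.

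**Definition 4.** A *relay tree of depth $k$* assigns a language in $\mathcal L$ to each sequence of at most $k$ natural numbers, including the empty sequence. For each branch $(n_0,\dots,n_{k-1})\in\mathbb N^k$, write $A_j$ for the language assigned to its first $j$ entries. We require the following on every branch.

- **(T1)** The languages $A_0,\dots,A_k$ are distinct, and $|A_0\cap\dots\cap A_k|\ge n_0$.
- **(T2)** For each $1\le j\le k$, there are indices $0=i_0<\dots<i_r=j$ such that $A_j$ is a neighbor of $A_{i_{r-1}}$ and
$$|A_{i_{s-1}}\cap A_{i_s}\cap\dots\cap A_{i_r}|\ge n_{i_s}\qquad(0<s<r).$$

**Theorem 3.4** (Characterization of strong stability). *For every $k\ge1$, a collection is non-uniformly $k$-list identifiable with strong stability if and only if it has no relay tree of depth $k$.*

For short lists, the trees can be eliminated.

**Corollary 3.5.** *Let $b_k(L)$ be the supremum of $|L\cap B_1\cap\dots\cap B_k|$ over distinct neighbors $B_1,\dots,B_k\ne L$ of $L$, with $\sup\emptyset=0$. For $k\in\{1,2\}$, the collection $\mathcal L$ is non-uniformly $k$-list identifiable with strong stability if and only if $b_k(L)<\infty$ for all $L\in\mathcal L$.*

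The condition $b_1(L)<\infty$ says that $L$ meets every other language in a finite set and that its proper sublanguages have bounded size. This recovers the main theorem of Mehrotra et al. The corollary fails for every $k\ge3$.

**Example 3.6.** For $n,m\in\mathbb N$, take pairwise disjoint sets $F_n,G_{n,m},H_{n,m}$ of sizes $n$, $m$, and $\infty$, respectively. Let $\mathcal L$ consist of
$$B_{n,m}=F_n\cup G_{n,m}\cup H_{n,m},\qquad C_n=\bigcup_m B_{n,m},\qquad L=\bigcup_{n,m}(F_n\cup G_{n,m}).$$
All these languages are infinite, and the only pairs of distinct neighbors are $\{L,C_n\}$ and $\{C_n,B_{n,m}\}$. Hence (1) and (2) hold for $k=2$. Also $b_3(C_n)=n$, and $b_3$ vanishes elsewhere. For Condition (3), use one string from each of $F_1,F_2$ for $L$, one from each of $H_{n,1},H_{n,2}$ for $C_n$, and the empty set for $B_{n,m}$. So stable lists of size two suffice.

On the other hand, set $A_0=L$, $A_1=C_{n_0}$, and $A_j=B_{n_0,n_1+j}$ for $j\ge2$. With the index sequences $(0,1)$ and $(0,1,j)$, this gives relay trees of every depth. No finite list size permits strong stability.

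### 3.3 The Complexity of Strong Stability

Let $\mathfrak S\subseteq\{0,1\}^{\mathbb N\times\mathcal X}$ be the space of sequences of distinct languages, with the product topology. A condition with $n$ alternating blocks of quantifiers over indices, strings, and numbers, followed by a test of finitely many memberships, defines a $\mathbf\Sigma^0_n$ or $\mathbf\Pi^0_n$ subset of $\mathfrak S$. A $\mathbf\Pi^0_n$ set is *complete* if every $\mathbf\Pi^0_n$ subset of $\{0,1\}^{\mathbb N}$ is its preimage under a continuous map. A complete set is not $\mathbf\Sigma^0_n$, because the Borel hierarchy on $\{0,1\}^{\mathbb N}$ is strict (Kechris, 1995, Section 22). It therefore has no definition with fewer than $n$ blocks.

**Theorem 3.7.** *For every $k\ge2$, the collections that are non-uniformly $k$-list identifiable with strong stability form a $\mathbf\Pi^0_{2k+1}$-complete subset of $\mathfrak S$. Hardness holds even for collections of infinite languages that satisfy the conditions of Theorem 3.1 and in which each string belongs to at most $k+1$ languages.*

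The proof appears in Appendix A.4.

### 3.4 Characterization of Uniform Identification with Trace Colors

Let $\mathrm{Pre}(S)$ be the set of prefixes of strings in $S$, including the empty string and the strings themselves. A *trace coloring with $m$ colors* assigns to each $L\in\mathcal L$ a function $\mathrm{tr}_L:\mathrm{Pre}(L)\to\{1,\dots,m\}$. The assignment may depend on $\mathcal L$ and is known to the identifier. With each example, the identifier sees the target's colors on all prefixes of that example.

Mehrotra et al. showed that two colors always permit non-uniform identification, whereas uniform identification can fail for every finite palette. We treat arbitrary prescribed thresholds (see Appendix A.5).

**Theorem 3.8.** *Fix $d$, and let $\gamma=\sup_S|\mathrm{Act}(S)|^{1/|\mathrm{Pre}(S)|}$, where $S$ ranges over samples.*

1. *If $\gamma=\infty$, no finite palette and finite list size allow an identifier to meet $d$.*
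2. *If $\gamma<\infty$, the fewest colors that allow a single guess to meet $d$ is between $\gamma$ and $12|\Sigma|\gamma$.*

*In particular, some trace coloring with finitely many colors makes $\mathcal L$ uniformly identifiable if and only if there are $D,C\in\mathbb N$ such that, for all $\ell\ge0$, every set of $D$ strings of length at most $\ell$ is contained in at most $C^{\ell+1}$ languages of $\mathcal L$.*

## 4 Conclusion

The characterization of non-uniform identification extends to stable lists of every size. Eventual stability adds one tell-tale condition. Stability from the threshold onward is governed by relay trees, and each further guess adds two blocks of quantifiers. Our results concern unrestricted identifiers. We leave open their computable versions, the case of a bounded number of revisions after the threshold, and the optimal dependence on $|\Sigma|$ in Theorem 3.8.

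## A Full Results and Proofs

### A.1 Lemmas for Prescribed Thresholds

Fix $d$. For samples $S$ and $T$, write $S\to T$ if $T$ is obtained by adding one new string to $S$ and some language is active at both. Let $R(S)$ be the union of $\mathrm{Act}(T)$ over all $T$ reachable from $S$ in zero or more steps. Every member of $R(S)$ contains $S$. We repeatedly use the fact that any finite sequence of strings from $L$ extends to an enumeration of $L$.

**Lemma A.1.**

- *(a) Some $k$-list identifier meets $d$ if and only if $|\mathrm{Act}(S)|\le k$ for all samples $S$.*
- *(b) Some $k$-list identifier meets $d$ with strong stability if and only if $|R(S)|\le k$ for all samples $S$.*

*Proof.* **Part 1 (Sufficiency).** On any enumeration, the target $L$ becomes active when $|S_t|$ reaches $\bar d(L)$, and it remains active. So outputting $\mathrm{Act}(S_t)$ proves (a).

For (b), output $R(S_1)$ in the first round. Afterwards, keep the previous list if $S_t=S_{t-1}$ or $S_{t-1}\to S_t$, and otherwise output $R(S_t)$. Since $S\to T$ implies $R(T)\subseteq R(S)$, the list always contains $R(S_t)\supseteq\mathrm{Act}(S_t)$. Once the target is active, the list is kept in every later round.

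**Part 2 (Necessity).** Say that $L$ *binds* at $S$ if $S\subseteq L$ and $|S|\ge d(L)$. A language active at $S$ either binds at $S$ or equals $S$. Present the strings of $S$ in any order and then repeat one of them forever. In both cases, a language active at $S$ belongs to all sufficiently late lists. This proves (a).

For (b), note that a language active at both ends of a step binds at both ends. If no language binds at $S$, then no step leaves $S$ and $R(S)\subseteq\{S\}$. Otherwise, present $S$ and let $\mu$ be the resulting list. Follow any path from $S$ to a sample $T$, presenting the new strings in order. Strong stability keeps the list equal to $\mu$ at each step. Some language binds at $T$, so the list also remains $\mu$ if we then repeat a string of $T$ forever. The previous paragraph gives $\mathrm{Act}(T)\subseteq\mu$. Hence $R(S)\subseteq\mu$. ∎

**Lemma A.2.** *Let $A\in\mathrm{Act}(S)$ and $B\in R(S)\setminus\{A\}$. There is a relay from $A$ to $B$ within $R(S)$ such that $\bar d$ strictly increases along the terms after $A$, and every term $C$ other than $A,B$ satisfies $\bar d(C)<|C|$.*

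*Proof.* Fix a path $S=T_0\to\dots\to T_n$ with $B\in\mathrm{Act}(T_n)$. We construct a sequence backwards from $B$, using languages that are active somewhere on this path. Let $C$ be the current language. If $\bar d(C)\le|S|$, stop. Otherwise there is $j\ge1$ with $|T_j|=\bar d(C)$ and $T_j\subseteq C$. Put $T(C)=T_j$, and choose as the predecessor of $C$ a language $C'$ active at both $T_{j-1}$ and $T_j$. Then
$$T(C)\subseteq C'\cap C\qquad\text{and}\qquad\bar d(C')<\bar d(C)\le|C'|.$$

The process stops with a sequence $C_0,\dots,C_r=B$, where $r\ge0$. Its thresholds $\bar d(C_s)$ strictly increase, and only the first is at most $|S|$. The sets $T(C_s)$ increase with $s$, so $T(C_s)\subseteq C_{s-1}\cap\dots\cap C_r$ for $s\ge1$. This gives the relay inequalities.

If $C_0=A$, we are done. Otherwise prepend $A$. It differs from $C_1,\dots,C_r$ because $\bar d(A)\le|S|$. The one new inequality holds because all terms contain $S$ and $|S|\ge\bar d(C_0)$. ∎

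### A.2 Proofs for Stable $k$-list Identification

*Proof of Theorem 3.1.* **Part 1 (Sufficiency).** Put $d(L)=|L|$ for finite $L$. List the infinite languages as $K_1,K_2,\dots$. Choose $d(K_m)$ larger than the size of every finite intersection of languages among $K_1,\dots,K_m$, and larger than the bound in (2) for every $k$ of them.

Suppose $k+1$ languages are active at $S$. At most one is finite, since a finite active language equals $S$. Let $K_m$ be the last infinite one. If all $k+1$ are infinite, (1) gives $|S|<d(K_m)$. If one equals $S$, (2) gives the same inequality. Either case contradicts the activity of $K_m$. Thus $\mathrm{Act}(S_t)$ is a list of size at most $k$, and outputting it meets $d$.

This list converges on a finite target because $S_t$ does. Now let the target be $L=K_i$, and consider rounds in which $S_t$ contains the set $T$ from (3). Let $B$ be active and not among $K_1,\dots,K_i$. If $B$ is finite, then $B=S_t\subseteq L$. If $B=K_m$ with $m>i$, then $|B\cap L|\ge d(K_m)$, so $B\cap L$ is infinite. In both cases $B$ is a neighbor of $L$ containing $T$, so $B\supseteq L$.

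By (1), at most $k$ languages contain $L$. Hence all late lists are subsets of one finite set. A member of that set is eventually always active if it contains $L$, and is eventually never active otherwise. The list therefore converges.

**Part 2 (Necessity).** Conditions (1) and (2) follow from Theorem 2.1. Let $M$ meet $d$ with stability, and fix $L\in\mathcal L$. There is a finite sequence $\sigma$ over $L$ such that $M(\sigma\tau)=M(\sigma)$ for all finite sequences $\tau$ over $L$. Otherwise, we could alternate between forcing a change and appending the next string of a fixed enumeration of $L$, contradicting stability.

Let $B$ be a neighbor of $L$ containing the strings of $\sigma$. If $B\subseteq L$, extending $\sigma$ to an enumeration of $B$ shows that $B\in M(\sigma)$. If $B\cap L$ is infinite, appending $d(B)$ distinct strings of $B\cap L$ shows the same. So there are at most $k$ such neighbors. Take $T$ to consist of the strings of $\sigma$ and one string of $L\setminus B$ for each such $B$ that does not contain $L$. ∎

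### A.3 Proofs for Strongly Stable $k$-list Identification

*Proof of Theorem 3.3.* We use Lemma A.1(b).

**Part 1 (Sufficiency).** Suppose $|R(S)|>k$. Let $J$ consist of $k+1$ members of $R(S)$ with the smallest values of $\bar d$, breaking ties arbitrarily, and let $A\in J$ minimize $\bar d$. Since $R(S)$ is nonempty, some language is active at $S$. Therefore $\bar d(A)\le|S|\le|\bigcap J|$, and $A$ is active at $S$.

For $B\in J\setminus\{A\}$, the intermediate terms of the relay from Lemma A.2 lie in $R(S)$ and have thresholds strictly below $\bar d(B)$. They therefore lie in $J$. Thus $J$ is an obstruction.

**Part 2 (Necessity).** Let $J$ be an obstruction of size $k+1$ with root $A$. Choose $S\subseteq\bigcap J$ of size $\bar d(A)$, so that $A\in\mathrm{Act}(S)$. Given a relay $A=C_0,\dots,C_r$ in $J$, put $T_0=S$. For $s=1,\dots,r$, enlarge $T_{s-1}$ to a finite set $T_s\subseteq C_{s-1}\cap\dots\cap C_r$ with $|T_s|\ge\bar d(C_s)$.

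The language $C_{s-1}$ is active at every set between $T_{s-1}$ and $T_s$. So $T_r$ is reachable from $S$, and $C_r$ is active there. Hence $J\subseteq R(S)$. ∎

*Proof of Theorem 3.4.* A relay tree exists exactly when the following sentence holds:
$$\exists A_0\,\forall n_0\,\exists A_1\cdots\forall n_{k-1}\,\exists A_k:\quad\text{(T1) and (T2)}.\tag{$\Phi$}$$

**Part 1 (Sufficiency).** Suppose $\Phi$ fails. Its negation supplies a function $g$ such that no sequence $A_0,\dots,A_k$ satisfies both (T1) and (T2) with $n_j=g(A_0,\dots,A_j)$ for $0\le j<k$.

Put $d(L)=|L|$ for finite $L$, so that $\bar d=d$. List the infinite languages as $K_1,K_2,\dots$. Choose $d(K_1)<d(K_2)<\cdots$ such that:

- (i) $d(K_m)>|K_i\cap K_m|$ whenever $i<m$ and this intersection is finite;
- (ii) $d(K_m)\ge g(A_0,\dots,A_j)$ whenever $j<k$ and $A_0,\dots,A_j\in\{K_1,\dots,K_m\}$.

Each $d(K_m)$ is subject to finitely many constraints. By Lemma A.1(b), it suffices to rule out $|R(S)|>k$.

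Suppose this inequality holds. A finite language is active only at itself, so it cannot witness a step. Some infinite language is therefore active at $S$, since otherwise $R(S)\subseteq\{S\}$. Order $R(S)$ with its infinite members first, by increasing threshold, followed by its finite members. Let $A_0,\dots,A_k$ be the first $k+1$ members, and put $n_j=g(A_0,\dots,A_j)$ for $j<k$. By (ii), $n_j\le d(A_j)$ whenever $A_j$ is infinite.

The language $A_0$ is infinite and active at $S$. Every $A_j$ contains $S$, and $|S|\ge d(A_0)\ge n_0$. This proves (T1).

For (T2), fix $j\ge1$ and take the relay from $A_0$ to $A_j$ given by Lemma A.2. Its intermediate terms satisfy $d(C)<|C|$, so they are infinite. Their thresholds increase and are below $d(A_j)$. Whether $A_j$ is finite or infinite, they therefore precede it in our ordering. The relay thus has the form $A_{i_0},\dots,A_{i_r}$ with $0=i_0<\dots<i_r=j$. The inequalities in (T2) follow from $n_{i_s}\le d(A_{i_s})$.

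The last relay inequality reads $|A_{i_{r-1}}\cap A_j|\ge d(A_j)$. If $A_j$ is finite, this gives $A_j\subseteq A_{i_{r-1}}$. If $A_j$ is infinite, (i) shows that the intersection is infinite. In both cases $A_j$ is a neighbor of $A_{i_{r-1}}$. So (T2) holds, contradicting the choice of $g$.

**Part 2 (Necessity).** Given a relay tree and any $d$, follow the branch obtained by successively choosing $n_j=d(A_j)$. If $B$ is a neighbor of $A$, then $|A\cap B|\ge\bar d(B)$. Hence each sequence in (T2) is a relay, and by (T1) the set $\{A_0,\dots,A_k\}$ is an obstruction. Theorem 3.3 completes the proof. ∎

*Proof of Corollary 3.5.* **Part 1 (Sufficiency).** A tree of depth one gives $b_1(A_0)=\infty$. For $k=2$, suppose that $b_2$ is finite everywhere and a tree exists. Choose $n_0>b_2(A_0)$ and then $n_1>b_2(A_1)$, with $n_1>|A_0\cap A_1|$ if this intersection is finite. By (T2), $A_1$ is a neighbor of $A_0$.

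If the index sequence for $A_2$ is $(0,2)$, then $A_2$ is also a neighbor of $A_0$, and (T1) contradicts the choice of $n_0$. If it is $(0,1,2)$, then $|A_0\cap A_1\cap A_2|\ge n_1$, so $A_0\cap A_1$ is infinite. Now $A_0$ and $A_2$ are both neighbors of $A_1$, contradicting $n_1>b_2(A_1)$.

**Part 2 (Necessity).** If $b_k(L)=\infty$, put $A_0=L$. Given $n_0$, let $A_1,\dots,A_k$ be distinct neighbors of $L$, other than $L$, with $|A_0\cap\dots\cap A_k|\ge n_0$. The index sequences $(0,j)$ make this a relay tree. ∎

### A.4 Proofs for the Complexity of Strong Stability

*Proof of Theorem 3.7.* **Part 1 (Upper bound).** We show that $\Phi$ defines a $\mathbf\Sigma^0_{2k+1}$ set. A *pattern* $\pi=(p_1,\dots,p_k)$ specifies the index sequence $p_j$ used for each $j$ in (T2). There are finitely many patterns. Let $\Phi_\pi$ be $\Phi$ with the pattern fixed. Its innermost condition is $\mathbf\Pi^0_2$, because lower bounds on intersection sizes are open conditions and being a neighbor is $\mathbf\Pi^0_2$.

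We have $\Phi\iff\bigvee_\pi\Phi_\pi$. To see this, move the disjunction outward one quantifier at a time. It commutes with existential quantifiers. It also commutes with $\forall n_j$, because one disjunct must hold for infinitely many $n_j$ and each disjunct remains true when $n_j$ decreases. We now remove one universal quantifier.

*Case 1: $p_k=(0,1,\dots,k)$.* Since $k\ge2$, the condition includes $|A_0\cap\dots\cap A_k|\ge n_1$. Then $\Phi_\pi$ is equivalent to the sentence with $n_0$ fixed to $1$. Indeed, a strategy for that sentence handles any $n_0$ by responding as if $n_1$ were $\max\{n_0,n_1\}$.

*Case 2: $p_k$ omits an index.* For every intermediate term $i$ of $p_k$, replace $p_i$ by the initial segment of $p_k$ ending at $i$. Call the result $\pi'$. A tree witnessing $\Phi_\pi$ also witnesses $\Phi_{\pi'}$. The required inequalities hold because dropping languages enlarges intersections. For the neighbor requirement, let $i'$ immediately precede $i$ in $p_k$. Then $|A_{i'}\cap A_i|\ge n_i$ for every $n_i$, and neither language depends on $n_i$, so their intersection is infinite.

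We may therefore replace $\Phi_\pi$ by $\Phi_{\pi'}$ in the disjunction. Let $j$ be the largest index omitted by $p_k$. It is not an intermediate term of any sequence in $\pi'$, so $n_j$ does not occur in the innermost condition and its quantifier can be deleted.

In both cases, $2k-1$ alternating blocks remain, beginning and ending with $\exists$, followed by a $\mathbf\Pi^0_2$ condition. Hence $\Phi$ is $\mathbf\Sigma^0_{2k+1}$.

**Part 2 (Hardness).** Let $P\subseteq\{0,1\}^{\mathbb N}$ be $\mathbf\Sigma^0_{2k+1}$. We construct a continuous map $\alpha\mapsto\mathcal L_\alpha$ such that $\mathcal L_\alpha$ is non-uniformly $k$-list identifiable with strong stability exactly when $\alpha\notin P$.

*A normal form.* Let $Y$ be the set of nonempty finite sequences of natural numbers, and let $|y|$ denote length. We use the tree whose nodes at depth $j$ are the elements of $Y^j$, for $0\le j\le k$. Write $P=\bigcup_{u\in Y^1}P_u$ with each $P_u\in\mathbf\Pi^0_{2k}$.

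Suppose $u$ has depth $1\le j<k$ and $P_u\in\mathbf\Pi^0_{2(k-j+1)}$ is defined. Write $P_u=\bigcap_n\bigcup_aQ_{n,a}$ with $Q_{n,a}\in\mathbf\Pi^0_{2(k-j)}$. For $y=(a_1,\dots,a_\ell)$, assign to the child $uy$ the set $P_{uy}=\bigcap_{n\le\ell}Q_{n,a_n}\in\mathbf\Pi^0_{2(k-j)}$. Then
$$\alpha\in P_u\iff\alpha\in P_{uy}\text{ for arbitrarily long }y.\tag{A.1}$$

For a leaf $z$, write $P_z=\bigcap_n\bigcup_aU_{n,a}$, where the $U_{n,a}$ are clopen and increasing in $a$. Let $E_z(\alpha)$ consist of the pairs $(n,a)$ for which $a$ is least with $\alpha\in U_{1,a}\cap\dots\cap U_{n,a}$. Membership of a given pair is a clopen condition on $\alpha$. Moreover, $E_z(\alpha)$ is infinite exactly when $\alpha\in P_z$.

*The collection.* Split $\mathcal X$ into disjoint infinite parts, one for each node and one for each pair $(z,s)$ with $z$ a leaf and $1\le s\le k$. For a leaf $z=(y_1,\dots,y_k)$, let $z_0,\dots,z_k$ be the nodes on its branch, and set
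$$w_s=|y_{s+1}|\quad(1\le s<k),\qquad w_k=|E_z(\alpha)|.$$
Choose a block $D_{z,s}$ of $w_s$ strings in the part for $(z,s)$. For $s<k$ this block is fixed. For $s=k$ it is the image of $E_z(\alpha)$ under a fixed injection of $\mathbb N^2$ into that part.

The language $L_u$ of a node $u$ consists of its own part and all blocks $D_{z,s}$ with $u\in\{z_{s-1},\dots,z_k\}$. Listing the nodes in a fixed order gives $\mathcal L_\alpha\in\mathfrak S$, continuously in $\alpha$.

Languages that share a string lie on one branch. On the branch of $z$, write $A_j=L_{z_j}$. The only blocks in $A_k$ are $D_{z,1},\dots,D_{z,k}$, so
$$|A_i\cap A_k|=|A_i\cap A_{i+1}\cap\dots\cap A_k|=w_1+\dots+w_{i+1}\qquad(0\le i<k).\tag{A.2}$$
Thus each string lies in at most $k+1$ languages, and any $k+1$ distinct languages have finite intersection because $w_1<\infty$. Each language also has infinitely many strings belonging to no other. This verifies the additional properties in the theorem and shows that $\bar d=d$.

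*Suppose $\alpha\in P$.* Fix any $d$, and choose $z_1$ with $\alpha\in P_{z_1}$. Using (A.1) for $j=1,\dots,k-1$, choose a child $z_{j+1}$ of $z_j$ with $\alpha\in P_{z_{j+1}}$ and $w_j\ge\max\{d(A_0),d(A_j)\}$. Then $w_k=\infty$. By (A.2), $A_0,\dots,A_j$ is a relay for each $j\ge1$, and the whole branch shares at least $d(A_0)$ strings. The branch is therefore an obstruction, and by Theorem 3.3 no $k$-list identifier meets $d$ with strong stability.

*Suppose $\alpha\notin P$.* Call a non-root node $u$ *false* if $\alpha\notin P_u$. All nodes of depth one are false. For a false non-leaf $u$, use (A.1) to choose $m(u)\ge1$ such that $uy$ is false whenever $|y|\ge m(u)$. For a false leaf, put $m(u)=|E_u(\alpha)|+1$. Elsewhere put $m(u)=1$. Give the language at depth zero threshold $1$, and for $u=(y_1,\dots,y_j)$ put $d(L_u)=|y_2|+\dots+|y_j|+m(u)$. Along any branch,
$$d(A_j)=w_1+\dots+w_{j-1}+m(z_j)\qquad(1\le j\le k).\tag{A.3}$$

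Assume there is an obstruction of size $k+1$. Its members share a string, so they form a branch $A_0,\dots,A_k$. Let $A_\rho$ be the root of the obstruction. Since $w_1\ge d(A_\rho)$, equation (A.3) gives $\rho\le1$. It also gives $w_1\ge m(z_1)$ if $\rho=1$.

Take a relay from $A_\rho$ to $A_k$ within the branch. Whenever $A_i$ is immediately followed by $A_j$ with $j>i$, the relay inequality and (A.2) give
$$w_1+\dots+w_{j-1}+m(z_j)=d(A_j)\le|A_i\cap A_k|=w_1+\dots+w_{i+1}.$$
This forces $j=i+1$ and $w_j\ge m(z_j)$. So the relay cannot skip a level as it descends, and it enters every depth $j>\rho$ from depth $j-1$. It follows that $w_j\ge m(z_j)$ for all $1\le j\le k$.

Since $z_1$ is false, induction now shows that $z_2,\dots,z_k$ are false. But then $w_k$ is finite and $w_k\ge m(z_k)=w_k+1$, a contradiction. There is no obstruction of size $k+1$, so Theorem 3.3 supplies a strongly stable identifier. ∎

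### A.5 Proofs for Identification with Trace Colors

*Proof of Theorem 3.8.* As in Mehrotra et al., regard each colored language as a language over the countable set of colored strings. This preserves its size. By Lemma A.1(a), a coloring lets a $k$-list identifier meet $d$ exactly when, for every sample $S$, no $k+1$ members of $\mathrm{Act}(S)$ have trace functions that agree on $\mathrm{Pre}(S)$.

**Part 1 (Sufficiency).** We first count the samples with $|\mathrm{Pre}(S)|=n$. A prefix-closed set of $n$ strings is determined by recording, in breadth-first order, which of the $|\Sigma|$ children of each string are present. This record has $|\Sigma|n$ bits, of which $n-1$ are ones. So there are at most $\binom{|\Sigma|n}{n-1}\le(e|\Sigma|)^n$ such sets, and at most $(2e|\Sigma|)^n$ such samples.

Suppose $\gamma<\infty$, and put $m=\lfloor4e|\Sigma|\gamma\rfloor+1$. Every language is active somewhere, so $\gamma\ge1$ and $m\le12|\Sigma|\gamma$. Color the languages one at a time. For the current language $L$, choose the values of $\mathrm{tr}_L$ independently and uniformly from $m$ colors.

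A *conflict* consists of a sample $S$ and an earlier language $L'$ such that $L,L'\in\mathrm{Act}(S)$ and their trace functions agree on $\mathrm{Pre}(S)$. The probability of any conflict is at most
$$\sum_S|\mathrm{Act}(S)|\,m^{-|\mathrm{Pre}(S)|}\le\sum_{n\ge1}\left(\frac{2e|\Sigma|\gamma}{m}\right)^n<1.$$
Fix a choice with no conflict and continue. The resulting coloring lets a single guess meet $d$.

**Part 2 (Necessity).** With $m$ colors, $\mathrm{Pre}(S)$ has $m^{|\mathrm{Pre}(S)|}$ colorings. If a $k$-list identifier meets $d$, then $|\mathrm{Act}(S)|\le k\,m^{|\mathrm{Pre}(S)|}$ for all $S$, so $\gamma\le km$. This proves the first claim and, with $k=1$, the lower bound in the second.

**Part 3 (Uniform thresholds).** Let $d$ be the constant $D$. If $|S|<D$, then $\mathrm{Act}(S)\subseteq\{S\}$. If $|S|\ge D$, then $\mathrm{Act}(S)$ consists of all languages containing $S$. In that case, passing to a subset of size $D$ can only enlarge $\mathrm{Act}(S)$ and shrink $\mathrm{Pre}(S)$. Hence finiteness of $\gamma$ depends only on samples of size $D$.

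If the longest string of such a sample has length $\ell$, then $\ell+1\le|\mathrm{Pre}(S)|\le D(\ell+1)$. So $\gamma<\infty$ is equivalent to the stated bound $C^{\ell+1}$ for some $C$. ∎
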